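# A Staircase Law and a Computational Threshold for Softmax Regression under Weak Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Xu, Zheng and Wornell showed that, for nearly independent data and labels on fixed alphabets, training $k$ freely chosen features with a softmax output reduces to a singular value decomposition (SVD). The resulting reduction in log-loss is then the optimal H-score, to leading order. We determine how far this extends as the number of labels grows. Fix $k$, let every label have probability at least $1/n$, and let the joint distribution be entrywise within a factor $1\pm n^{-\alpha}$ of the product of its marginals. If $1/(2\alpha)$ is not an integer, the largest possible ratio of the optimal log-loss reduction to the optimal H-score tends to exactly $\lceil 1/(2\alpha)\rceil$. The first step of this staircase is also a computational threshold. For $\alpha>1/2$, the truncated SVD attains a $1-o(1)$ fraction of the optimal reduction. For every $0<\alpha<1/2$, approximating that reduction within some constant factor is NP-hard, even with uniform marginals. A pruned SVD achieves a constant factor for each $\alpha>0$, but for $k=1$ no single constant is achievable for all $\alpha>0$ unless P = NP.

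## I. Introduction

The features learned by a neural network have a simple description when the data $X$ and the label $Y$ are weakly dependent. Huang, Xu, Zheng and Wornell [1] showed that minimizing the log-loss over $k$ features and a softmax layer is then, to leading order, a rank-$k$ approximation of the canonical dependence matrix. They concluded that back-propagation acts as a power method, and proposed the H-score as a substitute for the log-loss. The framework is developed in [2], and its symmetry assumptions are relaxed in [3]. In statistics, the same approximation links Goodman's association model [4] to correspondence analysis [5], and spectral truncation has also been used to bound contrastive losses [6]. However, the error terms in [1] depend on the smallest probabilities in the table. They do not say how weak the dependence must be when there are many labels, or whether a better efficient method can replace the SVD when it is not weak enough.

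In this paper, our first result is the exact worst-case factor by which the optimal log-loss reduction can exceed the optimal H-score. Fix $k$, and suppose that the labels have probability at least $1/n$ and that $|P_{XY}/(P_XP_Y)-1|\le n^{-\alpha}$. Then the factor tends to $1$ for $\alpha>1/2$, to $2$ for $1/4<\alpha<1/2$, to $3$ for $1/6<\alpha<1/4$, and so on. The reason is that one softmax feature can fit several singular modes if they occupy sets of very different sizes. To do so it places large negative logits on rare pairs $(x,y)$, where they cost almost nothing.

Our second result is that no efficient method repairs this failure unless P = NP. For each fixed $k$, the optimal reduction is NP-hard to approximate within some constant factor as soon as $\alpha<1/2$. For $k=1$, the factor grows without bound as $\alpha\to0$. All of these statements concern relative error. In our examples the mutual information is much smaller than $n^{-2\alpha}$, and they are consistent with the fixed-alphabet results of [1].

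Several ingredients have precedents. Unbounded logits are known to let a narrow softmax layer represent sparse distributions [7], although such distributions are far from independence. Gillis and Glineur [8] proved that rank-one approximation with missing entries is NP-hard, and discussed the degenerate $2\times2$ completion that our example iterates. In our setting no entry is missing, and all entries of the table are nearly equal. Our reductions pass through singular value problems with sign constraints [9], [10], using penalties like those of [11] and the smoothness idea of [12]. The upper bound uses barycentric spanners [13] in the spirit of outlier removal [14]. To our knowledge, neither the staircase nor the threshold has appeared before.

**Notations:** Alphabets are finite, marginals are positive, and logarithms are natural. We write $\mu=P_XP_Y$. For functions on $\mathcal X\times\mathcal Y$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ are taken with respect to $\mu$. For matrices, $\langle B,Z\rangle=\operatorname{tr}(B^{\mathrm T}Z)$, and $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$, $\|\cdot\|_{\max}$ denote the operator, Frobenius and largest-entry norms. Vector norms are Euclidean unless indicated. Inequalities between arrays, and the negative part $(\cdot)_-$, are entrywise.

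## II. Preliminary and Definition

Given $P_{XY}$, let
$$r(x,y)\triangleq\frac{P_{XY}(x,y)}{P_X(x)P_Y(y)}-1 .$$
The canonical dependence matrix of [1] has entries $\sqrt{\mu(x,y)}\,r(x,y)$. We denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We also use the centering operator
$$\mathcal Cf\triangleq f-\mathbb E_\mu[f|X]-\mathbb E_\mu[f|Y]+\mathbb E_\mu[f].$$
It is an orthogonal projection in $L^2(\mu)$, has norm at most $4$ on $L^1(\mu)$ and $L^\infty(\mu)$, and fixes $r$.

**Definition 1 (Pointwise $\epsilon$-Dependence).** The class $\mathcal P(n,\epsilon)$ consists of all $P_{XY}$ with $\min_yP_Y(y)\ge1/n$ and $0<\|r\|_\infty\le\epsilon$.

Neither $|\mathcal X|$ nor $P_X$ is restricted. The $\epsilon$-dependence of [1] requires only $\|r\|_2\le\epsilon$, so our examples and hardness results apply to that notion as well.

**Definition 2 (Gain).** For features $s(x)\in\mathbb R^k$, weights $v(y)\in\mathbb R^k$ and biases $b(y)\in\mathbb R$, let $\tilde P(y|x)\propto e^{v^{\mathrm T}(y)s(x)+b(y)}$. The *gain* of this network is
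$$\mathbb E_{P_{XY}}\left[\log\frac{\tilde P(Y|X)}{P_Y(Y)}\right],$$
and $G_k$ is its supremum over all $s,v,b$.

Thus $G_k$ is the largest reduction in log-loss relative to ignoring the data, and $0\le G_k\le I(X;Y)$.

The H-score of $(s,v)$ is $\langle r,M\rangle-\frac12\|M\|_2^2$, where $M=\mathcal C(v^{\mathrm T}s)$. By the Eckart–Young theorem, it is maximized by the rank-$k$ truncated SVD of $r$, with value
$$H_k\triangleq\frac12\sum_{i=1}^k\sigma_i^2 .$$
Moreover,
$$\langle r,M\rangle\le\sqrt{2H_k}\,\|M\|_2\qquad\text{whenever }\operatorname{rank}M\le k. \tag{1}$$
Lemma 3 and Theorem 4 of [1] give $G_k=H_k+o(\epsilon^2)$ for fixed marginals. We start instead from an exact formula. Let $\psi(t)\triangleq e^t-1-t$ and
$$F(\tau)\triangleq\langle r,\tau\rangle-\mathbb E_\mu[\psi(\tau)] .$$

**Lemma 1.** *Let $\mathcal T_k$ be the set of functions $\tau(x,y)=v^{\mathrm T}(y)s(x)+d(y)+a(x)$ with $s,v$ valued in $\mathbb R^k$. The network $(s,v,d+\log P_Y)$ has gain at least $F(\tau)$, and $G_k=\sup_{\tau\in\mathcal T_k}F(\tau)$.*

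*Proof.* Put $z(x)=\mathbb E_{P_Y}[e^{\tau(x,Y)}]$. The gain equals $\mathbb E_{P_{XY}}[\tau]-\mathbb E[\log z(X)]$, while $F(\tau)=\mathbb E_{P_{XY}}[\tau]-\mathbb E[z(X)-1]$. Now use $\log z\le z-1$, with equality when $a$ is chosen to make $z\equiv1$. ∎

The local analysis replaces $\psi(t)$ by $t^2/2$. The effects studied below come from the two tails of $\psi$, which is linear as $t\to-\infty$ and exponential as $t\to+\infty$.

## III. Bounding the Gain by the H-Score

The optimal logits need not be small. However, apart from a set of controlled probability, a low-rank function can be divided into a few rectangles on which it is small.

**Lemma 2.** *Let $\min_yP_Y(y)\ge1/n$, let $M$ have rank at most $k$, and fix $\theta>0$ and an integer $N\ge1$. There are disjoint rectangles $R_j=\mathcal X_j\times\mathcal Y_j$, $j=1,\dots,N$, on which $|M|\le\theta$, and whose union $R$ satisfies*
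$$\mu(R^c)\le k\,n^{1/N}\,\mu\{|M|>\theta/k\}. \tag{2}$$
*For fixed $k$ and rational data, they can be found in polynomial time.*

*Proof.* See Appendix A. ∎

We call a network a *pruned SVD* if it is obtained from the truncated SVD, with $b=\log P_Y$, by setting some of the vectors $s(x)$ and $v(y)$ to zero.

**Theorem 1.** *Let $k,N\ge1$ be integers, let $0<\delta\le1/50$, and suppose that*
$$k^3\epsilon^2n^{1/N}\le\delta^6. \tag{3}$$
*Then every $P_{XY}\in\mathcal P(n,\epsilon)$ satisfies*
$$\frac{1-3\delta}{N}\,H_k\;\le\;G_k\;\le\;(1+20\delta)\,N\,H_k. \tag{4}$$
*Some pruned SVD has gain at least the left side. When $N=1$, no pruning is needed.*

*Proof.* See Appendix B. ∎

For fixed $k$, the interpretation in [1] therefore holds with vanishing relative error whenever $\epsilon\sqrt n\to0$, uniformly over the data alphabet. We next show that the factor $N$ in the upper bound cannot be improved.

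## IV. Multi-Scale Sources

### A. Construction

A *pattern with $N$ levels* is an $\ell\times\ell$ matrix $B$ with $\|B\|\le1$, whose rows $p$ and columns $q$ carry levels $i(p),j(q)\in\{0,\dots,N-1\}$, and which vanishes where $i(p)<j(q)$. For a matrix $Z$ of the same shape, write $Z=Z_{\mathrm L}+Z_{\mathrm U}$. The lower part $Z_{\mathrm L}$ is supported on $i(p)\ge j(q)$, and the upper part $Z_{\mathrm U}$ on $i(p)<j(q)$.

Choose $0<\beta\le1/8$ and integers $m\ge2$ and $n$, and let $\mu$ be uniform on two alphabets of size $n$. Assign $m^{i(p)}$ data symbols to row $p$, and $m^{N-1-j(q)}$ labels to column $q$. The remaining symbols are *idle*. Let $n_0$ be the larger of the numbers of assigned data symbols and assigned labels. We require $n_0\le n/2$.

The *lift* of $Z$ is
$$Z^\uparrow(x,y)\triangleq-\beta\,m^{(j(q)-i(p))/2}Z_{pq}$$
when $x,y$ are assigned to $p,q$, and is zero when either symbol is idle. The *source of $B$* is
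$$P_{XY}=(1+r)/n^2,\qquad r=\mathcal CB^\uparrow .$$
It has uniform marginals, and $\|r\|_\infty\le4\beta$.

As an $n\times n$ array, $Z^\uparrow=-\beta m^{(N-1)/2}UZV^{\mathrm T}$, where $U$ and $V$ have orthonormal columns. Hence lifting preserves rank, and with
$$\kappa\triangleq\frac{\beta^2m^{N-1}}{2n^2}$$
it multiplies inner products by $2\kappa$ and singular values by $\sqrt{2\kappa}$.

### B. The Limiting Problem

If $\beta$ is small and $\beta\sqrt m$ is large, lifting makes the lower entries small and the upper entries large. Softmax regression then behaves like the maximization of
$$\Phi(Z)\triangleq2\langle B,Z\rangle-\|Z_{\mathrm L}\|_{\mathrm F}^2$$
subject to $\operatorname{rank}Z\le k$ and $Z_{\mathrm U}\ge0$. The H-score would instead subtract $\|Z\|_{\mathrm F}^2$ and impose no sign constraint. The next two lemmas make this precise.

**Lemma 3.** *If $\operatorname{rank}Z\le k$ and $Z_{\mathrm U}\ge0$, then the source of $B$ satisfies*
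$$\frac{G_k}{\kappa}\ge2\langle B,Z\rangle-e^{\beta\|Z_{\mathrm L}\|_{\max}}\|Z_{\mathrm L}\|_{\mathrm F}^2-4W-6\sqrt{\frac{n_0}{n}}\,\|Z_{\mathrm L}\|_{\mathrm F},$$
*where $W=\beta^{-1}\sum_{i(p)<j(q)}m^{-(j(q)-i(p))/2}Z_{pq}$.*

**Lemma 4.** *Fix $N$ and $k$. Consider a sequence of patterns and parameters with $\ell\to\infty$ and*
$$\omega\triangleq\max\Bigl\{\beta,\ \frac1{\beta\sqrt m},\ \sqrt{m^{N-1}/n}\Bigr\}\le\ell^{-10}. \tag{5}$$
*Then there are matrices $Z$ of rank at most $k$ with $\|(Z_{\mathrm U})_-\|_{\mathrm F}=o(1)$ and $G_k/\kappa\le\Phi(Z)+o(1)$.*

*Proof.* See Appendix C for both lemmas. ∎

### C. The Staircase Law

Take $B$ to be the $N\times N$ identity, with one row and one column at each level. For large $T$, the rank-one matrix
$$Z=\begin{bmatrix}1&T&T^2&\cdots\\T^{-1}&1&T&\cdots\\T^{-2}&T^{-1}&1&\cdots\\\vdots&\vdots&\vdots&\ddots\end{bmatrix}$$
has $Z_{\mathrm L}\approx B$ and $Z_{\mathrm U}\ge0$. A single feature thus fits all $N$ singular modes.

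**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all $k,N\ge1$. If $\epsilon\le1/C$ and $n\ge Ck(C/\epsilon)^{2(N-1)}$, then some $P_{XY}\in\mathcal P(n,\epsilon)$ with uniform marginals on $n\times n$ symbols has*
$$G_k\ge(1-\delta)\,N\,H_k\qquad\text{and}\qquad G_k\ge(1-\delta)\,I(X;Y).$$

*Proof.* See Appendix D. ∎

On this source, $k$ features capture almost all of the mutual information, although their best possible H-score is at most about $1/N$ of it.

**Corollary 1 (Staircase Law).** *Fix $k\ge1$ and $\alpha>0$ such that $1/(2\alpha)$ is not an integer. Then*
$$\lim_{n\to\infty}\ \sup_{\mathcal P(n,n^{-\alpha})}\frac{G_k}{H_k}=\Bigl\lceil\frac1{2\alpha}\Bigr\rceil .$$

*Proof.* For $N=\lceil1/(2\alpha)\rceil$ we have $2\alpha(N-1)<1<2\alpha N$. Hence, for each small $\delta$, Theorems 1 and 2 both apply once $n$ is large. ∎

**Remark 1.** Both theorems are uniform in $N$. For fixed $k$ and a fixed small $\epsilon$, they show that the supremum is $(1+o(1))\log n/(2\log(1/\epsilon))$, where $n\to\infty$ first and then $\epsilon\to0$. In particular, no fixed $\epsilon$ makes the H-score accurate within a constant factor on all alphabets.

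## V. The Complexity of Softmax Regression

Corollary 1 leaves open whether a refined score, or a better training algorithm, could follow $G_k$ below $\alpha=1/2$. The sign constraint in the limiting problem rules this out.

Let $\mathrm{Softmax}(k,\alpha)$ be the following problem. The input is a rational $n\times n$ table $P_{XY}$ with uniform marginals and $\|r\|_\infty\le n^{-\alpha}$. To approximate within a factor $c$ is to output a number in $[G_k/c,\,G_k]$. The gain of a given network can be evaluated to high precision in polynomial time, so hardness for this problem also applies to training.

**Theorem 3.** *For every $k\ge1$ there is $c_k>1$ such that, for every $0<\alpha<1/2$, approximating $\mathrm{Softmax}(k,\alpha)$ within the factor $c_k$ is NP-hard.*

**Theorem 4.** *For every $C>1$ there is $\alpha>0$ such that approximating $\mathrm{Softmax}(1,\alpha)$ within the factor $C$ is NP-hard.*

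*Proof.* See Appendix E for both theorems. ∎

Combining these results with Theorem 1 gives the following picture for fixed $k$, where $N=\lfloor1/(2\alpha)\rfloor+1$.

| Bound on $\lVert r\rVert_\infty$ | Factor achieved in polynomial time | Factor that is NP-hard |
|---|---|---|
| $n^{-\alpha}$, $\alpha>1/2$ | $1+o(1)$, by the SVD | – |
| $n^{-\alpha}$, $0<\alpha<1/2$ | $N^2+o(1)$, by a pruned SVD | $c_k>1$ |
| a small constant, depending on $k$ | $O(\log^2n)$, by a pruned SVD | every constant, for $k=1$ |

Thus the exponent at which the SVD stops being asymptotically optimal is also the exponent at which every polynomial-time algorithm does, unless P = NP. We do not determine the limit in Corollary 1 when $1/(2\alpha)$ is an integer, the best approximation factor for a given $\alpha<1/2$, or whether Theorem 4 extends to $k\ge2$.

## Appendix

### A. Proof of Lemma 2

Write $M(x,y)=v^{\mathrm T}(y)s(x)$. We first assign a depth $t(y)$ to each label.

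Give each label the mass $P_Y(y)$. Among the labels with positive remaining mass, choose a set $S$ whose vectors form a basis of maximum volume for the span of the remaining vectors. If that span is zero, let $S$ be any single remaining label. By Cramer's rule, every remaining $v(y)$ is a combination of the vectors of $S$ with coefficients in $[-1,1]$.

Drain mass from each member of $S$ at unit rate until one of them is empty, and then choose $S$ again. Let $t(y)$ be the time at which $y$ becomes empty. The total rate is between $1$ and $k$, so $1/n\le t(y)\le1$ and
$$P_Y\{y:t(y)\le h\}\le kh\qquad\text{for all }h>0. \tag{6}$$
Fix $x$ and $y$. At each time before $t(y)$, some $y'\in S$ has $|M(x,y')|\ge|M(x,y)|/k$. Such labels therefore lose a total mass of at least $t(y)$, which gives
$$P_Y\{y':|M(x,y')|\ge|M(x,y)|/k\}\ge t(y). \tag{7}$$

Put $\rho=n^{1/N}$. Partition $\mathcal Y$ into sets $\mathcal Y_1,\dots,\mathcal Y_N$ with $\rho^{j-1}/n\le t\le\rho^j/n$ on $\mathcal Y_j$, and let
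$$\mathcal X_j=\{x:|M(x,y)|\le\theta\text{ for all }y\in\mathcal Y_j\}.$$
Consider a row $x$ that meets $R^c$, and take the largest $j$ with $x\notin\mathcal X_j$. By (6), the labels $y$ with $(x,y)\in R^c$ have mass at most $k\rho^j/n$. By (7), the labels with $|M(x,y)|>\theta/k$ have mass at least $\rho^{j-1}/n$. Averaging over $x$ proves (2).

There are at most $|\mathcal Y|$ rounds, and for fixed $k$ each basis can be found by enumeration. ∎

### B. Proof of Theorem 1

We use Lemma 2 with $\theta=\delta^2$, and write $M_j=M\mathbb 1_{R_j}$. Each $M_j$ has rank at most $k$.

*Upper bound.* Take $\tau\in\mathcal T_k$, and define $h\ge0$ by $\mathbb E_\mu[\psi(\tau)]=e^{-\delta}h^2/2$. For $|t|\le\delta$ we have $\psi(t)\ge e^{-\delta}t^2/2$. By convexity, $\psi(t)\ge e^{-\delta}\delta|t|/2$ for $|t|>\delta$. Hence
$$\|\tau\mathbb 1_{|\tau|\le\delta}\|_2\le h,\qquad\|\tau\mathbb 1_{|\tau|>\delta}\|_1\le h^2/\delta .$$
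The function $M=\mathcal C\tau$ has rank at most $k$ and satisfies $\langle r,M\rangle=\langle r,\tau\rangle$. Centering the two pieces of $\tau$ gives
$$M=M'+M'',\qquad\|M'\|_2\le h,\qquad\|M''\|_1\le4h^2/\delta .$$

Apply Lemma 2 to $M$. Since $|M|\le\delta^2$ on $R$,
$$\|M\mathbb 1_R\|_2^2=\langle M\mathbb 1_R,M'+M''\rangle\le h\|M\mathbb 1_R\|_2+4\delta h^2,$$
so $\|M\mathbb 1_R\|_2\le(1+4\delta)h$. By (1) and the Cauchy–Schwarz inequality,
$$\langle r,M\mathbb 1_R\rangle\le\sqrt{2H_k}\sum_j\|M_j\|_2\le(1+4\delta)\sqrt{2NH_k}\;h. \tag{8}$$

For the complement, Markov's inequality applied to $M'$ and $M''$ gives
$$\mu\{|M|>\delta^2/k\}\le\frac{4k^2h^2}{\delta^4}+\frac{8kh^2}{\delta^3}\le\frac{5k^2h^2}{\delta^4}.$$
Then (2) and (3) yield $\epsilon^2\mu(R^c)\le5\delta^2h^2$. Since (3) also gives $\epsilon\le\delta^3$,
$$\langle r,M\mathbb 1_{R^c}\rangle\le\epsilon\sqrt{\mu(R^c)}\,\|M'\|_2+\epsilon\|M''\|_1\le3\delta h^2. \tag{9}$$
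Combining (8) and (9) and maximizing over $h$, we obtain
$$F(\tau)\le(1+4\delta)\sqrt{2NH_k}\,h-\frac{1-7\delta}2h^2\le\frac{(1+4\delta)^2}{1-7\delta}NH_k\le(1+20\delta)NH_k .$$

*Lower bound.* Now let $M$ be the truncated SVD of $r$, so that $\langle r,M\rangle=\|M\|_2^2=2H_k$. By (2), (3) and Markov's inequality, $\epsilon^2\mu(R^c)\le\delta^2\|M\|_2^2$. Therefore $|\langle r,M\mathbb 1_{R^c}\rangle|\le2\delta H_k$. Since $\psi(t)\le(1+\delta)t^2/2$ for $|t|\le\delta^2$,
$$\sum_jF(M_j)\ge\sum_j\Bigl(\langle r,M_j\rangle-\frac{1+\delta}2\|M_j\|_2^2\Bigr)\ge(1-3\delta)H_k .$$
By Lemma 1, the index $j$ with the largest bracketed term gives the required pruned SVD. Only the rank of $M$ and the values of $\langle r,M\rangle$ and $\|M\|_2$ were used. A sufficiently accurate rational approximation to the SVD factors therefore gives the same guarantee, up to an arbitrarily small relative loss, in polynomial time.

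Finally, $M(x,\cdot)$ is an orthogonal projection of $r(x,\cdot)$ in $L^2(P_Y)$, so $|M|\le\epsilon\sqrt n$ everywhere. For $N=1$ this is at most $\delta^3$, and nothing is pruned. ∎

### C. Proofs of Lemma 3 and Lemma 4

Let $\Delta=B^\uparrow-r$. The row mean of $B^\uparrow$ is the image of the indicator of the assigned labels under an operator of norm at most $\sqrt{2\kappa}$. Its $L^2$ norm is thus at most $\sqrt{2\kappa n_0/n}$. The same bound holds for the column mean and the overall mean. Hence
$$\|\Delta\|_2\le3\sqrt{2\kappa n_0/n},\qquad\|\Delta\|_\infty\le3\beta. \tag{10}$$

*Proof of Lemma 3.* Take $\tau=Z^\uparrow$, so that $\langle B^\uparrow,\tau\rangle=2\kappa\langle B,Z\rangle$. The two parts of $\tau$ satisfy
$$|Z_{\mathrm L}^\uparrow|\le\beta\|Z_{\mathrm L}\|_{\max},\quad\|Z_{\mathrm L}^\uparrow\|_2^2=2\kappa\|Z_{\mathrm L}\|_{\mathrm F}^2,\quad Z_{\mathrm U}^\uparrow\le0,\quad\|Z_{\mathrm U}^\uparrow\|_1=2\kappa W.$$
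Using $\psi(t)\le e^{|t|}t^2/2$ on the lower part, and $\psi(t)\le|t|$ for $t\le0$ on the upper part, we get
$$\mathbb E_\mu[\psi(\tau)]\le\kappa e^{\beta\|Z_{\mathrm L}\|_{\max}}\|Z_{\mathrm L}\|_{\mathrm F}^2+2\kappa W .$$
By (10), $|\langle\Delta,\tau\rangle|\le6\kappa\sqrt{n_0/n}\,\|Z_{\mathrm L}\|_{\mathrm F}+2\kappa W$. The claim follows from Lemma 1. ∎

*Proof of Lemma 4.* Choose $\tau\in\mathcal T_k$ with $F(\tau)\ge\max\{0,G_k-\kappa/\ell\}$. The *type* of a symbol is the row or column to which it is assigned, or $*$ if it is idle.

With $(v,d)$ fixed, $F$ is a sum over $x$ of terms that depend only on $(s(x),a(x))$ and the type of $x$. Copying the best parameters within each type does not decrease $F$. We then do the same for the labels. We may therefore assume that $\tau$ takes a single value $\tau_{pq}$ on each cell of types $(p,q)$.

Let $\Psi=\mathbb E_\mu[\psi(\tau)]$. The convex conjugate of $\psi$ is $(1+z)\log(1+z)-z$, which is at most $z^2$ for $z\ge-1$. Thus $2r\tau\le\psi(\tau)+4r^2$. Since $F(\tau)\ge0$,
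$$\Psi\le4\|r\|_2^2\le8\ell\kappa. \tag{11}$$
Define $Z'$ by requiring $\tau=Z'^\uparrow$ on the cells without idle symbols. Such a cell has probability
$$\pi_{pq}=2\kappa\beta^{-2}m^{i(p)-j(q)},\qquad\text{and}\qquad\pi_{pq}\tau_{pq}^2=2\kappa Z_{pq}'^2 .$$

*The objective.* Let $\tau^\circ$ be the restriction of $\tau$ to the lower cells and the cells involving $*$. Each of these cells has probability at least $2\kappa/\beta^2$. By (11), $\psi(\tau^\circ)\le4\ell\beta^2$, and so $|\tau^\circ|=O(\beta\sqrt\ell)$. From $\psi(t)\ge e^{-|t|}t^2/2$ we conclude that
$$\kappa\|Z'_{\mathrm L}\|_{\mathrm F}^2\le\tfrac12\|\tau^\circ\|_2^2\le\Psi+o(\kappa)=O(\ell\kappa). \tag{12}$$
The upper cells have total probability at most $2\kappa\ell^2\omega^2$, and $|t|\le\psi(t)+1$ for all $t$. Hence $\|\tau-\tau^\circ\|_1=O(\ell\kappa)$. Since $n_0/n\le\ell\omega^2$, (10) gives $|\langle\Delta,\tau\rangle|=O(\ell\omega\kappa)=o(\kappa)$. Together with (12), this shows that
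$$F(\tau)\le\kappa\Phi(Z')+o(\kappa).$$

*The signs.* Suppose that $Z'_{pq}<0$ on an upper cell. Then $\tau_{pq}>0$ and $\tau_{pq}^2\ge Z_{pq}'^2/\omega^2$. As $\psi(t)\ge t^4/24$ for $t>0$, (11) gives $Z_{pq}'^4\le96\ell\omega^2$. By (5), $\|(Z'_{\mathrm U})_-\|_{\mathrm F}=o(1)$.

*The rank.* Define $Z$ by requiring its lift to equal
$$\tau_{pq}-\tau_{p*}-\tau_{*q}+\tau_{**}=(v(q)-v(*))^{\mathrm T}(s(p)-s(*))$$
on the cell $(p,q)$. Then $\operatorname{rank}Z\le k$. Each of the cells $(p,*)$, $(*,q)$, $(*,*)$ has probability at least $\pi_{pq}/(2\omega^2)$. It follows from (12) that $|Z_{pq}-Z'_{pq}|=O(\omega\sqrt\ell)$, so $\|Z-Z'\|_{\mathrm F}=O(\omega\ell^{3/2})$. Both $\|B\|_{\mathrm F}$ and $\|Z'_{\mathrm L}\|_{\mathrm F}$ are $O(\sqrt\ell)$. Replacing $Z'$ by $Z$ therefore changes the objective and the negative part by $o(1)$. ∎

### D. Proof of Theorem 2

Let $B=I_{kN}$, with its $i$th diagonal block $I_k$ at row and column level $i$. Set
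$$\beta=\epsilon/4,\qquad m=\lfloor(C/\epsilon)^2\rfloor,\qquad T=\sqrt C .$$
For large $C$ we have $\beta\sqrt m\ge C/8$ and $n_0\le2km^{N-1}\le2n/C$.

Let $Z$ have blocks $Z_{ij}=T^{j-i}I_k$. It is nonnegative and has rank $k$. Furthermore, $\langle B,Z\rangle=kN$, $\|Z_{\mathrm L}\|_{\max}=1$, and
$$\|Z_{\mathrm L}\|_{\mathrm F}^2\le\frac{kN}{1-1/C},\qquad W\le\frac{kN}\beta\sum_{d\ge1}\Bigl(\frac T{\sqrt m}\Bigr)^d\le\frac{16kN}{\sqrt C}.$$
Lemma 3 gives $G_k\ge(1-O(C^{-1/2}))\,kN\kappa$, with an absolute implied constant. In particular, $r\ne0$.

Centering does not increase the operator norm, so $\sigma_1^2\le2\kappa$ and $H_k\le k\kappa$. Also,
$$I(X;Y)=\mathbb E_\mu[(1+r)\log(1+r)-r]\le\frac{\|r\|_2^2}{2(1-\epsilon)}\le\frac{kN\kappa}{1-\epsilon}.$$
Both claims follow when $C$ is large enough. ∎

### E. Proofs of Theorem 3 and Theorem 4

For a square matrix $A$, define
$$\lambda_1(A)\triangleq\max_u\|Au\|,\qquad\lambda_2(A)\triangleq\max_{u,w}u^{\mathrm T}Aw,$$
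where $u$ and $w$ range over nonnegative vectors of norm at most one. We first relate these quantities to $\Phi$, and then show that they are hard to approximate.

**Lemma 5.** *Let $\|A\|\le1$, and let $B=\operatorname{diag}(A,\dots,A)$ have $N$ blocks, the $i$th at row and column level $i$. If $\operatorname{rank}Z\le1$ and $\|(Z_{\mathrm U})_-\|_{\mathrm F}\le\eta$, then*
$$\Phi(Z)\le2+N\lambda_2(A)^2+O_N(\eta^{1/4}).$$
*If moreover $N=2$ and $A$ is symmetric, then $\Phi(Z)\le2\lambda_1(A)^2+O(\eta^{1/4})$.*

*Proof.* Write $Z_{ij}=u_iw_j^{\mathrm T}$ and $z_i=\|Z_{ii}\|_{\mathrm F}$. Let hats denote normalization to unit length, and put $c_i=\hat u_i^{\mathrm T}A\hat w_i$, with $c_i=0$ if $z_i=0$. Then
$$\Phi(Z)\le\sum_i(2c_iz_i-z_i^2)\le N. \tag{13}$$
We may assume that $\eta>0$ is small and that $\Phi(Z)\ge0$. The latter implies $\|Z_{\mathrm L}\|_{\mathrm F}\le2\sqrt N$.

Call $i$ *significant* if $z_i\ge\eta^{1/4}$. Each other index contributes at most $2\eta^{1/4}$ to (13). For significant $i<j$,
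$$\|Z_{ij}\|_{\mathrm F}=\frac{z_iz_j}{\|Z_{ji}\|_{\mathrm F}}\ge\frac{\sqrt\eta}{2\sqrt N}.$$
Hence the negative part of $\hat u_i\hat w_j^{\mathrm T}$ has squared norm at most $4N\eta$. This squared norm equals $a+a'-2aa'$, where $a=\|(\hat u_i)_-\|^2$ and $a'=\|(\hat w_j)_-\|^2$. After negating both vectors if necessary, we have $a+a'\le1$, and then $a+a'\le8N\eta$. Thus $\hat u_i$ and $\hat w_j$ both lie within $\sqrt{8N\eta}$ of the nonnegative orthant, or both lie that close to its negative. For small $\eta$, this gives them a well-defined common sign.

If $h<i<j$ are significant, then $\hat u_i,\hat w_j,\hat u_h,\hat w_i$ all have the same sign, so $c_i\le\lambda_2(A)+O_N(\sqrt\eta)$. The first and last significant indices each contribute at most $1$ to (13). This proves the first bound.

Now let $N=2$ and let $A$ be symmetric. If both indices are significant, then $|c_0|\le\|A\hat u_0\|$ and $|c_1|\le\|A\hat w_1\|$ are at most $\lambda_1(A)+O(\sqrt\eta)$. Otherwise $\Phi(Z)\le\|A\|^2+O(\eta^{1/4})$. Splitting a vector into its positive and negative parts shows that $\|A\|^2\le2\lambda_1(A)^2$. ∎

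The next lemma is a matrix form of the constant-gap hardness in [11]. We include a short proof in the form that we need.

**Lemma 6.** *There is $\gamma_1>0$ such that approximating $\lambda_1(A)^2$ within additive error $\gamma_1$ is NP-hard for symmetric rational $A$ with $\|A\|\le1$.*

*Proof.* It is NP-hard to approximate the largest fraction $\mathrm{cut}$ of edges in a cut of a graph within some additive constant [15]. Give the vertices probabilities proportional to their degrees. For vertex functions $f,g$ with $\mathbb E[f^2+g^2]=1$, put $z=f-g$ and $w=f+g$.

Let $Q(z)$ be the average of $(z_i-z_j)^2/4$ over the edges, so that $0\le Q(z)\le\mathbb E[z^2]$. For a constant $\Lambda\ge2$, consider the positive semidefinite quadratic form
$$\mathcal Q(f,g)=Q(z)+\Lambda\bigl(3\mathbb E[z^2]+(\mathbb Ew)^2\bigr).$$
Since $\mathbb E[w^2+z^2]=2$, we have $\mathcal Q\le7\Lambda$ and
$$\mathcal Q=Q(z)+4\Lambda-\Lambda\xi,\qquad\xi\triangleq\mathbb E[w^2-z^2]+\operatorname{var}(w).$$
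The indicators of the two sides of a maximum cut give the value $4\Lambda+\mathrm{cut}$.

For any $f,g\ge0$ we have $|z|\le w$. Each of $\mathbb E[(w-|z|)^2]$, $\operatorname{var}(w)$ and $(\mathbb Ew-1)^2$ is then at most $\xi$. For the last of these, use $(\mathbb Ew)^2-1=\frac12\mathbb E[w^2-z^2]-\operatorname{var}(w)$. Thus $z$ is within $3\sqrt\xi$ in $L^2$ of a $\pm1$-valued function. Since $\mathbb E[z^2]\le1$, it follows that $Q(z)\le\mathrm{cut}+6\sqrt\xi$. Hence $\mathcal Q\le4\Lambda+\mathrm{cut}+9/\Lambda$.

Take $\Lambda$ large, and let $A$ be a sufficiently accurate symmetric rational approximation to the square root of the matrix of $\mathcal Q/(8\Lambda)$, in the orthonormal basis of rescaled coordinate vectors. ∎

For Theorem 4 we need an arbitrarily large gap together with a bounded operator norm. The norm bound keeps the number of levels constant, and hence keeps the alphabets of polynomial size.

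**Lemma 7.** *For every $\delta\in(0,1)$ there is $K$ such that, for rational square matrices $A$ with $\|A\|\le K$, it is NP-hard to distinguish $\lambda_2(A)\ge1$ from $\lambda_2(A)\le\delta$.*

*Proof.* We use two known results.

- By the PCP theorem, there is $\gamma_0>0$ for which it is NP-hard to distinguish value $1$ from value at most $1-\gamma_0$ in two-prover games with a fixed answer alphabet and uniform question marginals [16].
- By the parallel repetition theorem, if a game has value at most $1-\gamma'$, then its $t$-fold repetition has value at most $e^{-ct}$, where $c>0$ depends only on $\gamma'$ and the answer alphabet [17].

Appending independent dummy indices to the questions lets us identify the two question sets.

*The base game.* Fix a rational $0<\gamma\le\delta/40$. With probability $1-\gamma$, replace the question pair by an independent uniform pair. Pairs outside the original support are always accepted. The value is now $1$ or at most $1-\gamma\gamma_0$, and the transition matrix between the two questions has second singular value at most $\gamma$.

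Parallel repetition preserves this spectral bound. Repeat a constant number of times, so that the value in the negative case is at most $\gamma^3$. Finally, let each answer be a pair, with the first component read from one prover and the second from the other. In the positive case, both provers can then use the same strategy. Denote the question and answer sets by $V$ and $\Sigma$.

In the negative case, any two strategies and any $f,g\ge0$ on $V$ satisfy
$$\mathbb E\bigl[f(z)g(z')\mathbb 1\{\text{accept}\}\bigr]\le5\gamma\sqrt{\mathbb E[f^2]\,\mathbb E[g^2]}. \tag{14}$$
To see this, normalize $\mathbb E[f^2]=\mathbb E[g^2]=1$. Pairs with $f(z),g(z')\le1/\gamma$ contribute at most $\gamma$. The function $f\mathbb 1\{f>1/\gamma\}$ has mean at most $\gamma$, so by the spectral bound it contributes at most $2\gamma$. The same holds for $g$.

*The matrix.* Fix an integer $D\ge(4|\Sigma|/\delta)^2$. A *test* picks a uniform direction $d\in\{1,\dots,D\}$ and a pair $z,z'\in V^D$. These agree and are uniform outside coordinate $d$, and $(z_d,z'_d)$ is drawn from the base game. The test accepts $\sigma,\sigma'\in\Sigma^D$ if they agree outside coordinate $d$ and the base game accepts $(\sigma_d,\sigma'_d)$.

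For families $f=(f_z)$ and $g=(g_z)$ of vectors indexed by $\Sigma^D$, define
$$\mathcal A(f,g)=\mathbb E_{d,z,z'}\Bigl[\sum_{\text{accepted}}f_z(\sigma)g_{z'}(\sigma')-4\sum_{\text{rejected}}f_z(\sigma)g_{z'}(\sigma')\Bigr]. \tag{15}$$
Let $A$ be the matrix of this form for the norm $(\mathbb E_z\|f_z\|^2)^{1/2}$. It is rational and of polynomial size, and $\|A\|\le K\triangleq4|\Sigma|^D$. In the positive case, apply the common winning strategy to each coordinate, and let $f_z=g_z$ be the indicator of the resulting answer. This shows that $\lambda_2(A)\ge1$.

*The negative case.* Let $f,g\ge0$ have norm at most one. We need only count tests for which the bracket in (15) is positive. For such a test, independent answers drawn in proportion to $f_z$ and $g_{z'}$ are rejected with probability less than $1/5$. Hence $f_z$ has more than $4/5$ of its total mass on one *line in direction $d$*, meaning a set of answers that agree outside coordinate $d$. The same is true of $g_{z'}$.

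Call a vector *sharp* if one answer carries more than half of its mass. Lines in different directions share at most one answer. If $f_z$ is not sharp, then positive tests at $z$ therefore occur in at most one direction. The acceptance matrix has at most $|\Sigma|$ ones in each row and column, so each bracket is at most $|\Sigma|\,\|f_z\|\|g_{z'}\|$. By the Cauchy–Schwarz inequality, the tests in which either vector is not sharp contribute at most $2|\Sigma|/\sqrt D\le\delta/2$.

If both vectors are sharp and the bracket is positive, then their two dominant answers are accepted, because this pair has probability greater than $1/4$. The bracket is then at most $\|f_z\|_{\ell^1}\|g_{z'}\|_{\ell^1}\le4\|f_z\|\|g_{z'}\|$. Fix $d$ and the questions outside coordinate $d$. The $d$th coordinates of the dominant answers, extended arbitrarily, are strategies for the base game. By (14) and the Cauchy–Schwarz inequality, these tests contribute at most $20\gamma\le\delta/2$. ∎

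*Choice of parameters.* Suppose that $N\ge2$ and $2\alpha(N-1)<1$. For a rational pattern of size $\ell$ and an integer $t\ge10$, set
$$\beta=\ell^{-t},\qquad m=\ell^{2t+20},\qquad n=m^{N-1}\ell^{20}. \tag{16}$$
Then (5) holds. Since $\log(1/\beta)/\log n\to1/(2(N-1))>\alpha$ as $t\to\infty$, we can fix $t$ so that $4\beta\le n^{-\alpha}$ for large $\ell$. The source is then a valid rational input of size polynomial in $\ell$. Moreover, if $\|Z\|_{\mathrm F}=O(1)$, then $W=O(\ell\omega)$, and Lemma 3 reads
$$G_k/\kappa\ge\Phi(Z)-o(1). \tag{17}$$
We may always make $\ell$ large by padding $A$ with zeros.

*Proof of Theorem 3.* Take $A$ from Lemma 6, write $\lambda=\lambda_1(A)$, and let $N=2$. For a large integer constant $K$, set
$$B=\operatorname{diag}(A,A,KI_{k-1}).$$
The two copies of $A$ have levels $0$ and $1$. The last block has row level $1$ and column level $0$, so all entries in its rows and columns are lower entries. We use the source of $B/K$ with the parameters (16). By homogeneity, Lemma 4 and (17) apply to $B$ with $\kappa'=\kappa/K^2$ in place of $\kappa$. We claim that, for large $K$ and $\ell$,
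$$\bigl|G_k/\kappa'-(k-1)K^2-2\lambda^2\bigr|\le\gamma_1. \tag{18}$$

For the lower bound, let $u\ge0$ attain $\lambda$, and take
$$Z=\operatorname{diag}\left(\begin{bmatrix}u\\Au/T\end{bmatrix}\begin{bmatrix}Au\\Tu\end{bmatrix}^{\mathrm T},\ KI_{k-1}\right).$$
Its rank is at most $k$, its upper part is $Tuu^{\mathrm T}\ge0$, and $\Phi(Z)=(k-1)K^2+2\lambda^2-\lambda^4/T^2$. Apply (17) with a large constant $T$.

For the upper bound, take $Z$ from Lemma 4. When $k=1$, Lemma 5 applies directly. Otherwise write
$$Z=\begin{bmatrix}Z^\circ&E\\E'&J\end{bmatrix},$$
where $J$ has size $k-1$, and let $\Phi^\circ$ be the objective for $\operatorname{diag}(A,A)$. Then
$$\Phi(Z)=(k-1)K^2+\Phi^\circ(Z^\circ)-\zeta,\qquad\zeta=\|J-KI\|_{\mathrm F}^2+\|E\|_{\mathrm F}^2+\|E'\|_{\mathrm F}^2 .$$
We may assume that $\Phi^\circ(Z^\circ)\ge\zeta$, since otherwise the bound is immediate. The two diagonal blocks of $Z^\circ$ have rank at most $k$, so
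$$\Phi^\circ(Z^\circ)\le2\sqrt{2k}\,\|Z^\circ_{\mathrm L}\|_{\mathrm F}-\|Z^\circ_{\mathrm L}\|_{\mathrm F}^2\le2k .$$
Thus $\zeta\le2k$ and $\|Z^\circ_{\mathrm L}\|_{\mathrm F}\le2\sqrt{2k}$.

For $K>\sqrt{2k}$, the matrix $J$ is invertible, and the Schur complement $S=Z^\circ-EJ^{-1}E'$ has rank at most one. The difference $Z^\circ-S$ has rank less than $k$ and Frobenius norm at most $k/(K-\sqrt{2k})$. Consequently,
$$\Phi^\circ(Z^\circ)\le\Phi^\circ(S)+O_k(1/K),\qquad\|(S_{\mathrm U})_-\|_{\mathrm F}\le O_k(1/K)+o(1).$$
Lemma 5 now gives $\Phi^\circ(Z^\circ)\le2\lambda^2+O_k(K^{-1/4})+o(1)$, which proves (18).

The constant $K$ depends only on $k$, and so $G_k/\kappa'$ is bounded in terms of $k$. If $c_k>1$ is close enough to $1$, an approximation within the factor $c_k$ determines $G_k/\kappa'$ within $\gamma_1$. By (18), it then determines $\lambda^2$ within $\gamma_1$, which is NP-hard. ∎

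*Proof of Theorem 4.* Apply Lemma 7 with $\delta^2\le1/(8C)$, divide the resulting matrix by $K$, and put $c=1/K$. We obtain $\|A\|\le1$, and must distinguish $\lambda_2(A)\ge c$ from $\lambda_2(A)\le\delta c$. Fix an integer $N\ge16C/c^2$ and let $\alpha=1/(2N)$. Use the source of $B=\operatorname{diag}(A,\dots,A)$, with $N$ levels and the parameters (16).

In the first case, choose nonnegative unit vectors with $u^{\mathrm T}Aw\ge c$, and let $Z_{ij}=c\,2^{j-i}uw^{\mathrm T}$. By (17),
$$G_1/\kappa\ge2Nc^2-\tfrac43Nc^2-o(1)=\tfrac23Nc^2-o(1).$$
In the second case, Lemmas 4 and 5 give
$$G_1/\kappa\le2+N\delta^2c^2+o(1)\le\frac{Nc^2}{4C}+o(1).$$
For large $\ell$, these bounds differ by a factor greater than $C$. ∎
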